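# The cost of Lagrange multipliers in Lipschitz optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a Lipschitz problem with cone-constraints on a separable Hilbert space, a point and a multiplier are sought for which the Lagrangian is $\varepsilon$-stationary, in Goldstein's sense. With the radius and the initial gap fixed, the worst-case number of evaluations is shown to be $\exp\Theta(1/\varepsilon)$. The upper bound holds for all cones with interior and all almost everywhere differentiable data, and depends on no dimension. The lower bound holds for all randomized methods, although polynomially many evaluations are known to suffice when each inequality constraint is subdifferentiated separately. With $m$ inequality constraints, the number grows like $\log m$, up to powers of $\varepsilon$, until $m$ is doubly exponential in $1/\varepsilon$. The lower bound persists for problems whose Wolfe and Lagrangian duals coincide.

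**Classification:** 90C26, 90C48, 90C60.

**Key Words:** Lipschitz, cone-constraints, Lagrangian conditions, Goldstein subdifferential, oracle complexity, infinite dimensions, Hilbert's inequality, invex.

## 1. Introduction

Lagrangian conditions for a Lipschitz problem may use the subdifferential of the whole Lagrangian, or a sum of subdifferentials, one for each constraint. The first form is stronger, and it makes sense for any cone. Clarke (1983) proved it for finitely many constraints, and Craven (1986) obtained it for cone-constraints by smoothing in finite dimensions. Craven (2005) asked when it holds in infinite dimensions, approached this question by finite-dimensional truncations, and related it to invexity and duality. A passage to infinite dimensions is effective only if some estimate is independent of the dimension. This paper determines the order of the best such estimate.

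For one Lipschitz function, Zhang et al. (2020) and Davis et al. (2022) showed that an approximately stationary point, in the sense of Goldstein (1977), is found after polynomially many evaluations, whatever the dimension. Grimmer and Jia (2025) extended this to finitely many inequality constraints, using the separated form of the conditions. Kornowski and Shamir (2022) showed that no dimension-free bound is possible for getting near a point with a small subgradient. Ding and Yuan (2026) gave exponential lower bounds for deterministic methods in constrained problems, by a reduction from fixed point problems.

The unseparated conditions turn out to have a dimension-free cost, but not a polynomial one. Under the assumptions of section 2, with radius $\delta$, tolerance $\varepsilon$ and initial gap $\Delta$, they are reached after $O((1+\Delta/\delta)e^{26/\varepsilon})$ expected evaluations, for any cones with interior in any Banach spaces (Theorem 2). For $\delta\le 1/4$, $\Delta=2$ and small $\varepsilon$, every randomized method needs $2^{1/(23\varepsilon)-4}$ evaluations on some problem with inequality constraints (Theorem 4). Such a problem must have very many constraints, since $O(\varepsilon^{-4}\log m)$ evaluations suffice for $m$ of them (Theorem 3). A similar gap, from $\varepsilon^{-2}$ to $\exp\Theta(1/\varepsilon)$, appears in solving a uniformly regular invex system, when the scale function is allowed to depend on the multiplier (Theorem 5).

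## 2. Formulation

The problem studied is

$$\text{WMIN } F(x)\ \text{ subject to } -G(x)\in S. \tag{P}$$

Here $X$ is a separable real Hilbert space, $Z$ and $Y$ are Banach spaces, $F:X\to Z$ and $G:X\to Y$. The closed convex cones $Q\subsetneq Z$ and $S\subsetneq Y$ have interior points $e_Q$ and $e_S$, and WMIN denotes weak minimization with respect to $Q$. Write $H:=(F,G)$. With $Q^+$ and $S^+$ the dual cones, the normalized multipliers form the convex weak\* compact set

$$B:=\{b=(\tau,\lambda)\in Q^+\times S^+:\ \tau e_Q+\lambda e_S=1\},$$

and $bH=\tau F+\lambda G$ is the Lagrangian. Say that (P) *has $m$ inequality constraints* if $Q=\mathbf R_+$, $e_Q=1$, $S=\mathbf R^m_+$ and $e_S=(1,\dots,1)$.

The following are assumed.

- (A1) $H$ is Lipschitz, and is scaled so that $bH$ is 1-Lipschitz for each $b\in B$.
- (A2) $H$ is Gâteaux differentiable outside a Borel set which is null for every nondegenerate Gaussian measure.
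- (A3) A feasible point $x_0$ is given, and $\tau_0F\ge\tau_0F(x_0)-\Delta$ on the feasible set, for some $\tau_0\in Q^+$ with $\tau_0e_Q=1$.

Assumption (A2) ensures that there are derivatives to evaluate. It holds for every Lipschitz map from $X$ into a space with the Radon–Nikodým property, in particular into a finite-dimensional or reflexive space (Benyamini and Lindenstrauss, 2000, chapter 6).

For a real Lipschitz function $f$, let $\partial f$ be the Clarke subdifferential, $f^\circ$ the Clarke directional derivative, and

$$\partial_\delta f(x):=\operatorname{co}\bigcup_{\|u-x\|\le\delta}\partial f(u)$$

the Goldstein subdifferential. Let $\delta>0$ and $0<\varepsilon\le1$. A pair $x\in X$, $(\tau,\lambda)\in B$ is required to be nearly feasible and nearly complementary,

$$\delta e_S-G(x)\in S,\qquad \lambda G(x)\ge-\delta, \tag{C}$$

and to satisfy one of

$$\operatorname{dist}\big(0,\ \partial_\delta(\tau F+\lambda G)(x)\big)\le\varepsilon, \tag{K2}$$

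$$\operatorname{dist}\big(0,\ \partial_\delta(\tau F)(x)+\partial_\delta(\lambda G)(x)\big)\le\varepsilon, \tag{K3}$$

$$\operatorname{dist}\Big(0,\ \tau\,\partial_\delta F(x)+\sum_j\lambda_j\,\partial_\delta G_j(x)\Big)\le\varepsilon. \tag{K4}$$

Conditions (K2) and (K3) are approximate Fritz John versions of the conditions so labelled in Craven (2005). The separated form (K4) is defined when (P) has $m$ inequality constraints. By the sum rule, (K2) $\Rightarrow$ (K3) $\Rightarrow$ (K4).

A *query* at $u\in X$ returns $H(u)$, and the Gâteaux derivative $H'(u)$ if it exists. A *method* chooses its queries adaptively, possibly at random. Only queries are counted, and not the computation done with the answers. Two questions are then natural. Can (K2) be reached with a number of queries that does not depend on $X$, $Y$ or the cones? If so, does it cost much more than (K4)?

Two tools are needed. A *perturbation of size $r$* is a nondegenerate centred Gaussian vector $\xi$ in $X$, conditioned on $\|\xi\|\le r$. For each $u$, the map $H$, and any given real Lipschitz function $f$, are almost surely differentiable at $u+\xi$. Let $U$ be uniform on $[0,1]$ and independent of $\xi$. Integration along segments and Fubini's theorem give

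$$\mathbf E f(y+\xi)-\mathbf Ef(x+\xi)=\big\langle \mathbf E\,\nabla f(x+U(y-x)+\xi),\ y-x\big\rangle. \tag{MV}$$

The second tool is a form of Hilbert's inequality (see Hardy, Littlewood and Pólya, 1952).

**Theorem 1 (Hilbert)** If $g_1,\dots,g_T$ and $w_1,\dots,w_T$ lie in the unit ball of $X$, then

$$\Big|\sum_{s,t=1}^T\frac{\langle g_s,w_t\rangle}{s-t+\frac12}\Big|\le\pi T .$$

Indeed, the numbers $1/(j+\frac12)$, $j\in\mathbf Z$, are the Fourier coefficients of a function of constant modulus $\pi$, so the associated convolution has norm $\pi$ on $\ell^2(\mathbf Z)$. Apply this to each coordinate in an orthonormal basis, and use the Cauchy–Schwarz inequality.

## 3. A bound independent of the dimensions

Let $\Lambda$ be a nonempty convex weak\* compact set of multipliers, such that $bH$ is 1-Lipschitz for each $b\in\Lambda$. The aim is either to find one $b\in\Lambda$ for which $bH$ is nearly stationary, or to decrease all the functions $bH$ together.

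This resembles the approachability problem of Blackwell (1956), in the form of Bernstein and Shimkin (2015), where one responds to averages of the opponent's moves. The idea of responding on many time scales at once is taken from work on swap regret and calibration (Dagan et al., 2024; Peng and Rubinstein, 2024; Peng, 2025; Fishelson et al., 2025). Here the scales are combined by the weights of Theorem 1. A further difficulty is that sampled derivatives need not approximate their mean uniformly over $\Lambda$. This is overcome by averaging the responses to independent samples, as in the bagging of Breiman (1996).

Let $\nu$ be a probability measure on $X$ under which $H$ is almost surely differentiable, and put

$$g_b(\nu):=\int\nabla(bH)\,d\nu,\qquad k:=\lceil 64/\varepsilon^2\rceil .$$

A *batch* consists of $k$ independent points with law $\nu$. Let $A$ be the average of $H'$ over the batch, and let $p$ be the point of least norm in the convex weakly compact set $A^*\Lambda\subset X$. The batch is *stationary* if $\|p\|\le\varepsilon$. Its *direction* is $0$ if it is stationary, and $-p/\|p\|$ otherwise.

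The direction is a Borel function of the batch, since $X$ is separable and $-p$ is the unique minimizer of $\max_{b\in\Lambda}bAw+\frac12\|w\|^2$. The *response* to $\nu$ is the average of the directions of $k$ independent batches. It costs $k^2$ queries, and lies in the unit ball.

**Lemma 1** If a batch is stationary with probability $q$, then the response $w$ satisfies

$$\mathbf E\sup_{b\in\Lambda}\langle g_b(\nu),w\rangle\le-\tfrac34\varepsilon+\varepsilon q .$$

**Proof** Let $d$ be the direction of one batch, and fix $b\in\Lambda$. Since $p$ has least norm, $\langle A^*b,p\rangle\ge\|p\|^2$. Hence $\langle A^*b,d\rangle\le-\varepsilon$, unless the batch is stationary, when $d=0$. The vector $A^*b$ is an average of $k$ independent vectors in the unit ball, with mean $g_b(\nu)$. So $\mathbf E\|A^*b-g_b(\nu)\|\le k^{-1/2}$, and

$$\langle g_b(\nu),\mathbf Ed\rangle\le-\varepsilon(1-q)+k^{-1/2}.$$

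The vector $\mathbf Ed$ is not random, and this holds for every $b$. Also $\mathbf E\|w-\mathbf Ed\|\le k^{-1/2}$ and $\|g_b(\nu)\|\le1$. The result follows, since $2k^{-1/2}\le\varepsilon/4$. ∎

**Lemma 2** Let $x\in X$ and $T:=\lceil e^{8\pi/\varepsilon}\rceil$. A run of at most $k^2T+2$ queries yields, with probability at least $\varepsilon/32$, one of:

- (a) a multiplier $b\in\Lambda$ with $\operatorname{dist}(0,\partial_\delta(bH)(x))\le\varepsilon$;
- (b) a point $x'$ with $\|x'-x\|\le\delta/2$, and $bH(x')\le bH(x)-\delta\varepsilon/64$ for all $b\in\Lambda$.

The answers to the queries show whether the run has succeeded.

**Proof** Put $L_t:=\sum_{j=0}^{t-1}(j+\frac12)^{-1}$, with $L_0=0$. Then $L:=L_T\ge\log T\ge8\pi/\varepsilon$, and

$$\sum_{t=1}^TL_{t-1}=(T-\tfrac12)L-T\ge TL/2. \tag{1}$$

Let $\alpha:=\delta/(2TL)$, and let $\xi$ be a perturbation of size $\delta\varepsilon/64$.

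Construct points $y_0=x,y_1,\dots,y_T$ as follows. Once $y_{s-1}$ and $y_s$ are known, let $\mu_s$ be the law of $y_{s-1}+U(y_s-y_{s-1})+\xi$, with these two points held fixed. Set $w_1:=0$. For $t\ge2$, let $w_t$ be the response, from fresh samples, to the probability measure

$$\nu_t:=\frac1{L_{t-1}}\sum_{s<t}\frac{\mu_s}{t-s-\frac12}.$$

The steps are

$$y_s:=y_{s-1}+\alpha\sum_{t\le s}\frac{w_t}{s-t+\frac12}.$$

Each step has length at most $\delta/(2T)$. So all $y_s$ lie within $\delta/2$ of $x$, and all sampled points lie within $\delta$ of $x$.

A Gâteaux gradient belongs to the Clarke subdifferential. Hence a stationary batch gives (a), with any $b\in\Lambda$ for which $A^*b=p$. If the run contains a stationary batch with probability at least $1/4$, the lemma holds. Assume the contrary. Then Lemma 1, applied conditionally on the past and then averaged, gives

$$\mathbf E\sup_{b\in\Lambda}\langle g_b(\nu_t),w_t\rangle\le-\varepsilon/2\qquad(2\le t\le T). \tag{2}$$

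For $b\in\Lambda$, write $f_b(y):=\mathbf E_\xi\,bH(y+\xi)$ and $g_s:=g_b(\mu_s)$. For every outcome of the run, (MV) and Theorem 1 give

$$\begin{aligned}
f_b(y_T)-f_b(x)&=\alpha\sum_{t\le s}\frac{\langle g_s,w_t\rangle}{s-t+\frac12}
\le\alpha\Big(\pi T+\sum_{s<t}\frac{\langle g_s,w_t\rangle}{t-s-\frac12}\Big)\\
&=\alpha\Big(\pi T+\sum_{t=2}^TL_{t-1}\langle g_b(\nu_t),w_t\rangle\Big).
\end{aligned}$$

Let $V:=\sup_{b\in\Lambda}\,[bH(y_T)-bH(x)]$, which is known after two more queries. Since $|f_b-bH|\le\delta\varepsilon/64$, it follows from (1) and (2) that

$$\mathbf EV\le\frac\delta2\Big(\frac\pi L-\frac\varepsilon4\Big)+\frac{\delta\varepsilon}{32}\le-\frac{\delta\varepsilon}{32}.$$

But $V\ge-\delta/2$ always. Hence $V\le-\delta\varepsilon/64$ with probability at least $\varepsilon/32$, and then (b) holds with $x'=y_T$. ∎

Now let $x$ be feasible for (P), and take

$$\Lambda:=\{(\tau,\lambda)\in B:\ \lambda G(x)\ge-\delta\}.$$

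Repeat the run of Lemma 2 until it succeeds; this takes at most $32/\varepsilon$ runs on average. In case (a), the pair $(x,b)$ satisfies (C) and (K2).

In case (b), consider any $\lambda\in S^+$ with $\lambda e_S=1$. If $\lambda G(x)\ge-\delta$, then $(0,\lambda)\in\Lambda$, so $\lambda G(x')<\lambda G(x)\le0$. Otherwise $\lambda G(x')\le\lambda G(x)+\delta/2<0$. Thus $x'$ is feasible. Since $(\tau_0,0)\in\Lambda$, the value of $\tau_0F$ has fallen by at least $\delta\varepsilon/64$. Replace $x$ by $x'$, and repeat.

Starting from $x_0$, case (b) occurs at most $64\Delta/(\delta\varepsilon)$ times. The expected number of queries is therefore $O((1+\Delta/\delta)\varepsilon^{-6}e^{8\pi/\varepsilon})$. As $8\pi<26$, this establishes the upper bound.

**Theorem 2** Assume (A1), (A2) and (A3). A randomized method almost surely finds a feasible point and a multiplier satisfying (C) and (K2). Its expected number of queries is at most

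$$C\,(1+\Delta/\delta)\,e^{26/\varepsilon},$$

where $C$ is an absolute constant, independent of the spaces and the cones.

**Remark** No compactness property of $G$, strict minimum, or constraint qualification has been used. The method also returns a certificate, namely $k$ points near $x$ over which the gradients of the Lagrangian have an average of norm at most $\varepsilon$.

## 4. Finitely many constraints

Two polynomial bounds are recorded for comparison. They rest on the following lemma, which is essentially that of Zhang et al. (2020) and Davis et al. (2022). A proof is included, to cover Hilbert space.

**Lemma 3** Let $f:X\to\mathbf R$ be 1-Lipschitz, $x\in X$ and $r>0$. With $O(\varepsilon^{-2})$ expected evaluations of $f$ and $\nabla f$, one finds either a point $x'$ with $f(x')\le f(x)-r\varepsilon/8$, or an average of gradients of $f$, at points within $r$ of $x$, which has norm at most $\varepsilon$.

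**Proof** Start with $s_0=0$. Given $s_t$, put $w:=-\frac r2s_t/\|s_t\|$, or $w:=0$ if $s_t=0$. Stop if $f(x+w)\le f(x)-r\varepsilon/8$. Otherwise draw $g:=\nabla f(x+Uw+\xi)$, with $\xi$ a perturbation of size $r\varepsilon/32$. Put $s_{t+1}:=s_t+g$, and stop if $\|s_{t+1}\|\le\varepsilon(t+1)$.

When $g$ is drawn, (MV) gives $\mathbf E\langle g,w\rangle\ge-3r\varepsilon/16$, conditionally on the past. So $\mathbf E\langle g,s_t\rangle\le\frac38\varepsilon\|s_t\|$. The quantity $P_t:=(\|s_t\|^2+16/\varepsilon^2)^{1/2}$ increases by at most $(2\langle g,s_t\rangle+1)/(2P_t)$, which has conditional mean at most $\varepsilon/2$.

Let $M$ be the number of gradients drawn, truncated at any fixed integer. Then $\mathbf EP_M\le4/\varepsilon+\frac\varepsilon2\mathbf EM$, whereas $P_M\ge\varepsilon(M-1)-1$ by the stopping rule. Hence $\mathbf EM\le12/\varepsilon^2$. ∎

**Theorem 3** Let (P) have $m$ inequality constraints, and satisfy (A1) and (A3). Then randomized methods find a pair satisfying

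- (i) (C) and (K4), with $O((1+\Delta/\delta)\,\varepsilon^{-3})$ expected queries;
- (ii) (C) and (K2), with $O((1+\Delta/\delta)\,\varepsilon^{-4}\log(m+1))$ expected queries.

**Remark** Part (i) is essentially the theorem of Grimmer and Jia (2025). Part (ii) uses the familiar exponential smoothing of a maximum.

**Proof** (i) At a feasible $x$, apply Lemma 3 to $f:=\max\{F-F(x),G_1,\dots,G_m\}$, with $r=\delta/2$. Note that $f(x)=0$. The first outcome gives a feasible point at which $F$ is lower by $\delta\varepsilon/16$, and the step is repeated there.

In the second outcome, each sampled gradient of $f$ is almost surely the gradient of a function attaining the maximum at the sampled point $u$. Let $\tau,\lambda_1,\dots,\lambda_m$ be the relative frequencies of these functions. Then (K4) holds. If $G_j$ attains the maximum at $u$, then $G_j(x)\ge f(u)-\delta/2\ge-\delta$. So (C) holds.

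(ii) Put $\kappa:=\delta/(4\log(m+1))$. A *phase* starts at a feasible point $\bar x$, and uses the 1-Lipschitz function

$$f:=\kappa\log\Big(e^{(F-F(\bar x))/\kappa}+\sum_je^{G_j/\kappa}\Big),\qquad 0\le f(\bar x)\le\delta/4 .$$

Apply Lemma 3 repeatedly, with $r=\kappa\varepsilon/8$ and tolerance $\varepsilon/2$, until either $f<-\delta/4$ or the second outcome occurs. This takes $O(\varepsilon^{-2}\log(m+1))$ applications. A point with $f<-\delta/4$ is feasible, has $F<F(\bar x)-\delta/4$, and starts a new phase. So there are at most $1+4\Delta/\delta$ phases.

Suppose the second outcome occurs at $x$; then $|f(x)|\le\delta/4$. Let $b(u)\in B$ be the vector of the $m+1$ exponentials at $u$, divided by their sum, so that $\nabla f(u)=H'(u)^*b(u)$. For $\|u-x\|\le r$, each component of $b(u)$ is within a factor $e^{\varepsilon/4}$ of that of $b(x)$. Hence $\|b(u)-b(x)\|_1\le\varepsilon/2$, and (K2) holds with $(\tau,\lambda):=b(x)$. Finally $G_j(x)=f(x)+\kappa\log\lambda_j$. So $G_j(x)\le\delta/4$ and $\lambda G(x)\ge-\delta/4-\kappa\log(m+1)=-\delta/2$, which gives (C). ∎

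## 5. An exponential lower bound

A family of constraints is now constructed in which every convex combination decreases along some fixed direction, while a point lowering all the constraints is hard to find.

The starting point is the maximum of linear functions with small offsets, used by Nemirovsky and Yudin (1983) to release one piece of information per query. The linear functions come from the dyadic factorization of a triangular matrix. Its logarithmic loss is the classical counterpart of Theorem 1 (compare Kwapień and Pełczyński, 1970). Trees of time scales also occur in lower bounds for swap regret (Daskalakis et al., 2024). There the adversary only supplies a sequence of vectors; here they must be the derivatives of one fixed map, which may be queried anywhere.

Fix an integer $D\ge2$, and put

$$N:=2^{D-1},\qquad a:=\frac1{100ND},\qquad\rho:=\frac a{1000D^2},\qquad n:=\frac{10N}{\rho^2}.$$

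Let $\mathcal T$ be the set of the $2N-1$ dyadic intervals $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $\{1,\dots,N\}$. Write $r(I):=\max I$. Each $c\in\{1,\dots,N\}$ belongs to exactly $D$ members of $\mathcal T$. Each set $\{1,\dots,\ell\}$ is the disjoint union of a family $\mathcal T_\ell\subset\mathcal T$ with at most $D$ members.

Let $\Omega$ be the set of *labellings* $\omega:\mathcal T\to\{1,\dots,n\}$ with $\omega(\{1\})=1$. There will be one constraint for each labelling. One labelling $\theta\in\Omega$ is hidden from the method. Define

$$\ell(\omega):=\max\{\ell\le N:\ \omega(I)=\theta(I)\text{ whenever }r(I)\le\ell\}\ \ge1 .$$

The variable $x$ has coordinates $x_{I,j}$, for $I\in\mathcal T$ and $1\le j\le n$, with unit vectors $e_{I,j}$. Put $s(x):=(1+\|x\|^2)^{1/2}$, and define the following functions of $x$:

$$\begin{aligned}
k_{I,j}&:=\max\{-\rho s,\ \min\{x_{I,j},\rho s\}\},\\
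\varphi_c&:=(N+1-c)\,as-\sum_{I\ni c}\big(x_{I,\theta(I)}-k_{I,\theta(I)}\big)&&(1\le c\le N),\\
\Gamma_\ell&:=\max_{c>\ell}\varphi_c-\max_{c\le\ell}\varphi_c&&(1\le\ell<N),\\
\chi_\ell&:=\max\{0,\ \min\{1,\ 2+3\Gamma_\ell/(as)\}\}&&(1\le\ell<N),\qquad\chi_N:=0,\\
\psi_{\omega,c}&:=\varphi_c-\sum_{I\ni c}\big(k_{I,\omega(I)}+\chi_{r(I)}\,k_{I,\theta(I)}\big),\\
h_\omega&:=\max_{c\le\ell(\omega)}\psi_{\omega,c}.
\end{aligned}$$

Thus $\varphi_c$ ignores a hidden coordinate while that coordinate is small. The terms added in $\psi_{\omega,c}$ restore the missing slope when $\omega$ has the correct label, or when $\chi_{r(I)}=1$.

Note that $\Gamma_\ell$ is nonincreasing in $\ell$. Also $\chi_\ell=1$ when $\Gamma_\ell\ge-as/3$, and $\chi_\ell=0$ when $\Gamma_\ell\le-2as/3$. Finally,

$$|\psi_{\omega,c}-\varphi_c|\le2D\rho s<as/6 . \tag{3}$$

**Lemma 4** Each $h_\omega$ is $3\sqrt D$-Lipschitz. For each probability vector $\lambda$ on $\Omega$, there is a vector $v$ with $\|v\|\le\sqrt D$, such that

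$$\langle g,v\rangle\le-2/5\quad\text{for all $x$ and all } g\in\partial\Big(\sum_\omega\lambda_\omega h_\omega\Big)(x).$$

**Proof** Null sets may be ignored in computing a Clarke subdifferential from gradients (Clarke, 1983, Theorem 2.5.1). So it suffices to consider a point where all the functions above are differentiable, and no $|x_{I,j}|$ equals $\rho s$. At such a point, the gradient of a maximum is the gradient of any function attaining it.

Let $\iota_{I,j}$ be $1$ if $|x_{I,j}|<\rho s$, and $0$ otherwise. Since $\|\nabla s\|\le1$, the gradient of $k_{I,j}$ is within $\rho$ of $\iota_{I,j}e_{I,j}$. Hence

$$\|\nabla\varphi_c\|\le\sqrt D+D\rho+Na\le2\sqrt D .$$

The gradient of $\chi_\ell$ vanishes unless $|\Gamma_\ell|\le as$, so

$$\|\nabla\chi_\ell\|\le 3(4\sqrt D+a)/(as)\le15\sqrt D/(as).$$

It follows that

$$\nabla\psi_{\omega,c}=-\sum_{I\ni c}\Big[\big(1-\iota_{I,\theta(I)}+\chi_{r(I)}\iota_{I,\theta(I)}\big)e_{I,\theta(I)}+\iota_{I,\omega(I)}e_{I,\omega(I)}\Big]+R, \tag{4}$$

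where

$$\|R\|\le Na+3D\rho+15D^{3/2}\rho/a\le\frac1{10\sqrt D}.$$

The sum in (4) has norm at most $2\sqrt D$. This proves the Lipschitz bound.

Let $\ell_0$ be a median of $\ell(\omega)$ under $\lambda$, so that each of the sets $\{\ell(\omega)\ge\ell_0\}$ and $\{\ell(\omega)\le\ell_0\}$ has mass at least $1/2$. Put

$$v:=\sum_{I\in\mathcal T_{\ell_0}}e_{I,\theta(I)} .$$

All coefficients inside the brackets in (4) are nonnegative. So $\langle\nabla\psi_{\omega,c},v\rangle\le1/10$ always. If $c\le\ell_0$, let $I$ be the member of $\mathcal T_{\ell_0}$ containing $c$. By (4),

$$\langle\nabla\psi_{\omega,c},v\rangle\le-9/10\quad\text{if }\ \omega(I)=\theta(I)\ \text{ or }\ \chi_{r(I)}=1. \tag{5}$$

There are now two cases.

*Case 1: $\ell_0=N$, or $\Gamma_{\ell_0}<-as/3$.* Let $\ell(\omega)\ge\ell_0$. By (3), the maximum defining $h_\omega$ is attained at some $c\le\ell_0$. Also $\omega$ agrees with $\theta$ on $\mathcal T_{\ell_0}$. So (5) applies.

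*Case 2: $\ell_0<N$ and $\Gamma_{\ell_0}\ge-as/3$.* Then $\chi_\ell=1$ for all $\ell\le\ell_0$. Let $\ell(\omega)\le\ell_0$. The maximum defining $h_\omega$ is attained at some $c\le\ell_0$, and again (5) applies.

In each case, $\langle\nabla h_\omega,v\rangle\le-9/10$ on a set of mass at least $1/2$, and $\langle\nabla h_\omega,v\rangle\le1/10$ elsewhere. The average is at most $-2/5$. ∎

For $1\le i<N$, call $x$ *$i$-blind* if $|x_{I,\theta(I)}|<\rho s(x)$ for every $I$ with $r(I)>i$.

**Lemma 5** For $1\le i<N$, there are functions $h^i_\omega$ $(\omega\in\Omega)$, determined by the labels $\theta(I)$ with $r(I)\le i+1$, such that $h_\omega=h^i_\omega$ near every $i$-blind point. Moreover, $h_\theta>0$ at every $i$-blind point.

**Proof** Define $h^i_\omega$ by the formulas for $h_\omega$, with three changes:

- omit from $\varphi_c$ the summands with $r(I)>i$;
- omit from $\psi_{\omega,c}$ the terms $\chi_{r(I)}k_{I,\theta(I)}$ with $r(I)>i$;
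- replace $\ell(\omega)$ by $\min\{\ell(\omega),i+1\}$.

The result involves only the stated labels.

The $i$-blind points form an open set, on which the summands omitted from $\varphi_c$ vanish. In particular, $\varphi_c=(N+1-c)as$ there for $c>i$. Hence, for $i<\ell<N$, one has $\Gamma_\ell\le\varphi_{\ell+1}-\varphi_\ell=-as$, and so $\chi_\ell=0$. Thus the terms omitted from $\psi_{\omega,c}$ also vanish. By (3), $\psi_{\omega,c}<\psi_{\omega,i+1}$ for $c>i+1$, so the third change has no effect either.

Finally $\ell(\theta)=N$, so $h_\theta\ge\psi_{\theta,N}>5as/6$. ∎

**Lemma 6** Suppose that a randomized method makes at most $N-2$ queries, each returning the germs of all the $h_\omega$ at the query point, and then outputs a point $x$. For some $\theta\in\Omega$, the probability that $h_\theta(x)\le0$ is at most $1/10$.

**Proof** Choose $\theta$ uniformly from $\Omega$. It suffices to prove the bound, averaged over $\theta$, for a deterministic method. Extra queries may be added, so assume that there are exactly $N-2$, and regard the output as point number $N-1$.

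Consider a simulated run, in which query $i$ is answered from the functions $h^i_\omega$. Its $i$th point $x^i$ depends only on the labels with $r(I)\le i$. The other labels are uniform on $\{1,\dots,n\}$, and independent of $x^i$. At most $\rho^{-2}$ coordinates of $x^i$ have modulus $\rho s(x^i)$ or more. Hence $x^i$ fails to be $i$-blind with probability at most $1/(n\rho^2)=1/(10N)$.

So, with probability at least $9/10$, each $x^i$ is $i$-blind. By Lemma 5 and induction, the true run then coincides with the simulated run, and $h_\theta>0$ at its output. ∎

Introduce one more variable $t\in\mathbf R$, and consider the problem

$$\text{MIN } F:=\max\{t,-1\}\ \text{ subject to }\ G_\omega:=\frac{h_\omega(x)}{6\sqrt D}-\frac t2\le0\quad(\omega\in\Omega). \tag{P$_\theta$}$$

It has $n^{2N-2}$ inequality constraints, and satisfies (A1) and (A2). Since $h_\omega(0)=Na$, the point $(x,t)=(0,1)$ is feasible, and (A3) holds with $\Delta=2$.

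**Theorem 4** Let $\delta\le1/4$ and $\varep\le1/46$, where $\varep:=\varepsilon$. Consider any randomized method which finds a pair satisfying (C) and (K3), with probability at least $2/3$, for every problem with $X$ finite-dimensional, with finitely many inequality constraints, and satisfying (A1) and (A3) with $\Delta=2$.

- (i) For some such problem, its expected number of queries is at least $2^{1/(23\varepsilon)-4}$.
- (ii) For each $m\ge m_0$, there is such a problem with $m$ constraints, for which its expected number of queries is at least
$$c_0\min\Big\{\frac{\log m}{\log\log m},\ 2^{1/(23\varepsilon)}\Big\}.$$

Here $m_0$ and $c_0>0$ are absolute constants. Both statements hold even if each query returns the germ of $H$.

**Remarks** The same bounds apply to the stronger condition (K2). With Theorem 2, they show that, for fixed $\delta\le1/4$ and $\Delta=2$, the cost of each of (K2) and (K3) is $\exp\Theta(1/\varepsilon)$. The cost of (K4) is $O(\varepsilon^{-3})$.

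While $\log m\le2^{1/(23\varepsilon)}$, part (ii) and Theorem 3 place the cost between constant multiples of $\varepsilon\log m$ and $\varepsilon^{-4}\log m$. The best constant in the exponent, and the dependence on $\Delta/\delta$, are not determined here.

**Proof** Let $2\le D\le1/(23\varepsilon)$, and let the point $(x,t)$ and the multiplier $(\tau,\lambda)$ satisfy (C) and (K3) for (P$_\theta$). Apply Lemma 4 to $\lambda/\sum\lambda_\omega$ to obtain $v$, taking $v=0$ if $\lambda=0$. Put

$$\beta:=\frac2{45D},\qquad d:=(v/\sqrt D,\,-\beta).$$

Every Clarke subgradient $g$ of $\lambda G$, at any point, satisfies

$$\langle g,d\rangle\le\Big(-\frac1{15D}+\frac\beta2\Big)\sum_\omega\lambda_\omega=-\beta\sum_\omega\lambda_\omega .$$

Suppose that $t>-1+\delta$. Then $\langle g,d\rangle=-\beta\tau$ for $g\in\partial_\delta(\tau F)(x,t)$. As $\tau+\sum\lambda_\omega=1$, every element of the set in (K3) has norm at least

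$$\beta/\sqrt{1+\beta^2}>1/(23D)\ge\varepsilon,$$

which is a contradiction. Hence $t\le-1+\delta\le-3/4$. By (C), $h_\theta(x)/(6\sqrt D)\le t/2+\delta<0$.

Thus a correct output has $h_\theta(x)<0$. A query to (P$_\theta$) can be answered by one query to the functions $h_\omega$. Apply Lemma 6 to the method, cut off after $N-2$ queries. For some $\theta$, the method makes at least $N-1$ queries with probability at least $2/3-1/10>1/2$. Its expected number of queries is then at least $N/4$.

For (i), take $D=\lfloor1/(23\varepsilon)\rfloor$. For (ii), take the largest $D\le1/(23\varepsilon)$ for which $n^{2N-2}\le m$, and repeat one constraint to make the number exactly $m$. Since $\log n=O(\log N)$, the stated bound follows. ∎

## 6. Invexity and duality

The problems (P$_\theta$) have the regularity and duality properties considered in Craven (2005, Theorem 6).

By Lemma 4, the constraint qualification $0\notin\partial(\lambda G)(u)$ holds for every $u$ and every nonzero $\lambda\ge0$. Suppose that $(u,\lambda)$ is feasible for the Wolfe dual, so that $\lambda\ge0$ and $0\in\partial F(u)+\partial(\lambda G)(u)$. The inner product with $(v,0)$ shows that $\lambda=0$. Then $0\in\partial F(u)$, so $u$ minimizes the Lagrangian globally. This is Craven's condition for the Wolfe and Lagrangian duals to coincide.

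The optimal value is $-1$, because every $h_\omega$ tends to $-\infty$ along the ray through $e_{I,\theta(I)}$, where $I=\{1,\dots,N\}$. Nevertheless, by the last proof, finding a feasible point with $F\le-3/4$ needs exponentially many queries in $D$.

For differentiable functions and finitely many constraints, invexity with a common scale function is equivalent to invexity of each nonnegative combination (Craven, 2002). For Lipschitz functions, uniform versions of these two properties have very different costs. Put $B_S:=\{\lambda\in S^+:\lambda e_S=1\}$, let each $\lambda G$ with $\lambda\in B_S$ be 1-Lipschitz, and consider the condition

$$(\forall\lambda\in B_S)\ (\exists\eta_\lambda,\ \|\eta_\lambda\|\le1)\ (\forall u)\quad(\lambda G)^\circ(u;\eta_\lambda)\le-\varepsilon . \tag{Ix}$$

It makes $\lambda G$ invex, with scale function $\|x-u\|\,\eta_\lambda/\varepsilon$, since

$$\lambda G(x)-\lambda G(u)\ge-\|x-u\|\ge(\lambda G)^\circ\big(u;\ \|x-u\|\,\eta_\lambda/\varepsilon\big).$$

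The vectors $\eta_\lambda$ are not given to the method.

**Theorem 5** Let $G$ be Lipschitz and differentiable as in (A2), with $\lambda G$ 1-Lipschitz for each $\lambda\in B_S$, and let (Ix) hold. Consider the task of finding $x$ with

$$G(0)-G(x)-e_S\in S .$$

- (i) If $\eta_\lambda$ can be chosen independently of $\lambda$, then $O(\varepsilon^{-2})$ expected queries suffice.
- (ii) In general, $O(e^{51/\varepsilon})$ expected queries suffice.
- (iii) For $\varepsilon\le1/16$, any method that succeeds with probability at least $2/3$ on all such finite-dimensional systems of inequalities needs at least $2^{1/(8\varepsilon)-4}$ expected queries on one of them.

**Proof** (i) The function $f:=\max_{\lambda\in B_S}\lambda(G-G(0))$ is 1-Lipschitz, and decreases at rate at least $\varepsilon$ along the common vector $\eta$. So every average of its gradients has norm at least $\varepsilon$. Where $f$ and $G$ are differentiable, $\nabla f(u)=G'(u)^*\lambda$ for any maximizing $\lambda$, so one query gives this gradient. Lemma 3, with tolerance $\varepsilon/2$ and $r=16/\varepsilon$, yields a point with $f\le-1$.

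(ii) Apply Lemma 2 to $G$ at the origin, with $\Lambda=B_S$, tolerance $\varepsilon/2$ and $\delta=128/\varepsilon$, repeating it until it succeeds. Outcome (a) is excluded by (Ix), and outcome (b) solves the task. The expected number of queries is $O(\varepsilon^{-5}e^{16\pi/\varepsilon})$, and $16\pi<51$.

(iii) Take $D=\lfloor1/(8\varepsilon)\rfloor$ and $G_\omega:=h_\omega/(3\sqrt D)$. By Lemma 4, (Ix) holds with $\eta_\lambda=v/\sqrt D$, since $2/(15D)\ge\varepsilon$. A solution has $h_\theta(x)\le Na-3\sqrt D<0$. Lemma 6 then gives the bound $N/4$, as in Theorem 4. ∎
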